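# Fairness of Regression under Symmetric Norms: Interactions of Order $\sqrt{\log d}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear regression ranks a group of applicants poorly when their merit is an $\ell_p$-norm of their grades with large $p$. Polynomial regression without interaction terms has been proposed as a remedy. We determine what is needed when merit is an arbitrary symmetric norm of $d$ grades. The grades are independent and share a nonincreasing log-concave density, such as the uniform one.

For large $d$, population least squares with terms that each involve $O(\sqrt{\log d}/\varepsilon^2)$ grades recovers a $1-\varepsilon$ fraction of the top half, for every symmetric norm. The dependence on $d$ is optimal. If each term involves $o(\sqrt{\log d})$ grades, then for some symmetric norm every score, however it is fitted, is asymptotically no better than a lottery.

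The same method shows that the largest Gaussian surface area of the unit ball of a symmetric norm is $\Theta((\log d)^{3/4})$. The corresponding values are $\Theta(\sqrt{\log d})$ for cubes and $\Theta(d^{1/4})$ for general convex bodies.

## 1 Introduction

A committee that ranks applicants must fix the form of its score before it fits any coefficient. It may use a weighted average of grades, transform each grade first, or add terms that reward combinations of subjects. Simple forms are easier to publish and to explain. But a form that suits one group may be unable to express what makes another group succeed. Quotas do not repair this, since they decide how many members of a group are admitted and not which ones.

A natural measure of the complexity of a score is its *order*: the largest number of grades that appear together in one term. What order serves every group well, when we do not know in advance how each group's grades combine?

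### 1.1 State-of-the-Art

Cohen-Addad, Gavva, Karthik C. S., Mathieu and Namrata [1] consider independent uniform grades and a merit given by an $\ell_p$-norm. They compute the limiting recall of linear regression, which tends to $1/2$ as $p$ grows. They propose polynomial regression without interaction terms, with a degree chosen for each group. This is natural for $\ell_p$-norms, because $\sum_i x_i^p$ has order one. It leaves open other geometries that treat all subjects alike, such as the best of several weighted sums of an applicant's sorted grades.

General results from learning theory give orders polynomial in $d$. Ball [2] proved that convex sets have Gaussian surface area $O(d^{1/4})$, and Nazarov [3] showed that this is tight. Klivans, O'Donnell and Servedio [4] deduced that convex sets are approximated by polynomials of degree $O(\sqrt d)$ at fixed accuracy; see [5] for a recent improvement in the dependence on accuracy. The same $\sqrt d$ governs monotone functions [6, 7].

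Symmetric norms are known to simplify when a multiplicative error in their value is allowed. They are then described by logarithmically many scales [8, 9], and they are within a factor $O(\log d)$ of Orlicz norms [10]. In Gaussian space, every norm is multiplicatively close to one that depends on few directions [11]. These results do not control rankings, because the norm of a random vector may fluctuate by only a vanishing fraction of its mean.

### 1.2 Our Results

First, for independent grades with a common nonincreasing log-concave density, we show that the order needed to handle all symmetric norms is $\Theta(\sqrt{\log d})$ (Theorem 1). Least squares attains the upper bound, and the lower bound holds for every score. Thus regression without interaction terms does not suffice in general, but the order that does suffice is exponentially smaller than $\sqrt d$.

Next, we solve Ball's extremal problem for unit balls of symmetric norms. The answer is $\Theta((\log d)^{3/4})$ (Theorem 2). We are not aware of an earlier upper bound for this class that improves on $O(d^{1/4})$.

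Both upper bounds rest on a version of Ball's theorem in which the dimension is replaced by the statistical dimension of a cone containing the normals (Theorem 3). Its proof adapts Nazarov's argument [3]. The use of order statistics to study symmetric norms has precedents such as [12]. Our hard norms combine Nazarov's random polytope with the sparse terms of Talagrand's random formula [13]. Our analysis of arbitrary scores borrows the random partition of coordinates used by Peres [14].

### 1.3 Outline of the Article

We describe the model and state the main theorem in Section 2. We then give the geometric results (Section 3) and their consequences for polynomial regression (Section 4). The proofs are in Appendices A–D.

## 2 Our Message: A Few Interactions Are Needed, and They Suffice

An applicant is a vector $x$ of $d\ge2$ grades. A norm on $\mathbb R^d$ is *symmetric* if it is invariant under permutations and sign changes of the coordinates. A score has *order $k$* if it can be written as
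$$p(x)=\sum_{S\subseteq[d],\ |S|\le k}p_S(x_S)$$
with arbitrary measurable real functions $p_S$.

**Setting.** The grades $X_1,\dots,X_d$ of a random applicant from a group are independent. They share a nonincreasing log-concave density on $[0,\infty)$. We call such grades *regular*. Examples are the uniform distribution on $[0,1]$ used in [1], the exponential distribution, and the absolute value of a Gaussian.

The group has a symmetric norm, and an applicant is *successful* if $\|X\|$ exceeds its median. A score admits its own top half, with ties broken at random. Its *recall* is the probability that a successful applicant is admitted. A lottery has recall $1/2$.

*Least squares of order $k$* is the orthogonal projection of the indicator of success onto the span of the square-integrable functions of at most $k$ grades. As in [1], we work in the limit of unlimited historical data.

**Theorem 1.** *Suppose that the grades are regular.*

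*(a) For every symmetric norm and every $k\ge1$, least squares of order $k$ has recall at least*
$$1-C\left(\frac{(\log d)^{1/4}}{\sqrt k}+\frac1{\log d}\right),$$
*where $C$ is an absolute constant.*

*(b) If $k=k(d)=o(\sqrt{\log d})$, then there are symmetric norms on $\mathbb R^d$ for which every score of order $k$ has recall at most $\frac12+o(1)$ as $d\to\infty$.*

Consider two groups with the same uniform grades. Give the first an $\ell_p$-norm and the second a norm from part (b). In both groups, success is determined by the grades and no subject is favored. A score of order one ranks the first group perfectly. No score of bounded order is asymptotically better than a lottery on the second, even if it is designed for that group alone.

Part (a) removes this disparity. For large $d$, least squares of order $O(\sqrt{\log d}/\varepsilon^2)$ gives every group in the model recall at least $1-\varepsilon$. The fit depends on the group, but the method does not.

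## 3 Geometric Interpretation

Let $\gamma$ be the standard Gaussian measure and $|\cdot|$ the Euclidean norm. The Gaussian surface area of a closed convex set $K$ is
$$\operatorname{GSA}(K)=\lim_{s\downarrow0}\frac{\gamma\{x:0<\operatorname{dist}(x,K)<s\}}{s}.$$

**Theorem 2.** *There are absolute constants $c,C>0$ such that, for all $d\ge2$,*
$$c(\log d)^{3/4}\le\sup_K\operatorname{GSA}(K)\le C(\log d)^{3/4},$$
*where $K$ ranges over the unit balls of symmetric norms on $\mathbb R^d$.*

The *statistical dimension* of a closed convex cone $M\subseteq\mathbb R^n$ is $\mathbb E|\Pi(G)|^2$, where $G$ is standard Gaussian and $\Pi$ is the nearest-point projection onto $M$.

**Theorem 3.** *Let $M$ be a polyhedral cone of statistical dimension $m$. If $D$ is an intersection of closed halfspaces whose outer normals lie in $M$, then $\operatorname{GSA}(D)\le2m^{1/4}$.*

Taking $M=\mathbb R^n$ gives Ball's bound. We use the cone $\{v_1\ge\dots\ge v_n\}$, whose statistical dimension is $1+\frac12+\dots+\frac1n$ [15].

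Informally, the exponents arise as follows. Sorted grades fluctuate like a Gaussian random walk. In the increments of that walk, a ball of a symmetric norm becomes a convex set with nonincreasing normals. Its surface area is therefore $O((\log d)^{1/4})$, and the square of this quantity is the order in Theorem 1. Measuring distance in the original Gaussian coordinates costs a further factor $\sqrt{\log d}$, which gives Theorem 2. The highest grades are not approximately Gaussian, and the proofs treat them separately.

## 4 Polynomial Regression

For uniform grades, polynomials are dense in $L^2([0,1]^k)$. The proof of Theorem 1(a) uses only the squared error of the fit. Hence its guarantee also holds for polynomial regression of sufficiently high degree in which each monomial involves at most $k$ subjects. By Theorem 1(b), raising the degree cannot compensate for missing interactions.

For Gaussian data we also obtain a running time. Sets of Gaussian surface area at most $\Gamma$ are agnostically learnable to excess error $\varepsilon$ in time $d^{O(\Gamma^2/\varepsilon^4)}$ by polynomial regression [4]. By Theorem 2, balls of symmetric norms are thus agnostically learnable under $\gamma$ in time $d^{O((\log d)^{3/2}/\varepsilon^4)}$. Surface area is invariant under rotations, so this holds even when the norm is symmetric in an unknown orthonormal basis.

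## 5 Conclusion

For regular grades and symmetric norms, the worst-case recall moves from $1/2$ to $1$ as the order of the score passes $\sqrt{\log d}$. The result is asymptotic, and we have not optimized its constants. It concerns what a regression model can express. It does not address the amount of training data, dependent grades, or norms that weight subjects unequally.

## References

[1] V. Cohen-Addad, S. T. Gavva, Karthik C. S., C. Mathieu, and Namrata. Fairness of linear regression in decision making. *International Journal of Data Science and Analytics*.

[2] K. Ball. The reverse isoperimetric problem for Gaussian measure. *Discrete & Computational Geometry*, 10, 1993.

[3] F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In *Geometric Aspects of Functional Analysis*, 2003.

[4] A. Klivans, R. O'Donnell, and R. Servedio. Learning geometric concepts via Gaussian surface area. In *FOCS*, 2008.

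[5] L. Pesenti, L. Slot, and M. Wiedmer. Agnostic learning in (almost) optimal time via Gaussian surface area. arXiv:2603.06027, 2026.

[6] N. Bshouty and C. Tamon. On the Fourier spectrum of monotone functions. *Journal of the ACM*, 43, 1996.

[7] N. Harms and Y. Yoshida. Downsampling for testing and learning in product distributions. arXiv:2007.07449, 2020.

[8] J. Błasiok, V. Braverman, S. Chestnut, R. Krauthgamer, and L. Yang. Streaming symmetric norms via measure concentration. In *STOC*, 2017.

[9] D. Chakrabarty and C. Swamy. Approximation algorithms for minimum norm and ordered optimization problems. In *STOC*, 2019.

[10] T. Kesselheim, M. Molinaro, and S. Singla. Supermodular approximation of norms and applications. In *STOC*, 2024.

[11] A. De, S. Nadimpalli, R. O'Donnell, and R. Servedio. Sparsifying suprema of Gaussian processes. arXiv:2411.14664, 2024.

[12] K. Tikhomirov. Almost Euclidean sections in symmetric spaces and concentration of order statistics. *Journal of Functional Analysis*, 265, 2013.

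[13] M. Talagrand. How much are increasing sets positively correlated? *Combinatorica*, 16, 1996.

[14] Y. Peres. Noise stability of weighted majority. arXiv:math/0412377, 2004.

[15] D. Amelunxen, M. Lotz, M. McCoy, and J. Tropp. Living on the edge: phase transitions in convex programs with random data. *Information and Inference*, 3, 2014.

[16] M. Ledoux. Semigroup proofs of the isoperimetric inequality in Euclidean and Gauss space. *Bulletin des Sciences Mathématiques*, 118, 1994.

[17] J. Komlós, P. Major, and G. Tusnády. An approximation of partial sums of independent RV's, and the sample DF, I and II. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 32, 1975, and 34, 1976.

[18] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

## A Proof of Theorem 3 and Tools for Sorted Grades

Throughout, $L=\log d$ and $c,C$ are positive absolute constants. We assume that $d$ is large, since bounded $d$ only affects the constants. For a convex set $D$, the inner parallel set $D_{-r}$ consists of the centers of the Euclidean balls of radius $r$ contained in $D$.

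### A.1 Convex sets with normals in a cone

*Proof of Theorem 3.* We may assume $D\ne\emptyset,\mathbb R^n$. The set $D$ is closed under adding vectors of the polar cone $M^\circ$, so all its outer normals lie in $M^{\circ\circ}=M$. Let $\rho=\operatorname{dist}(\cdot,D)$. Outside $D$ we have $|\nabla\rho|=1$, $\nabla\rho\in M$, and $\Delta\rho\ge0$ almost everywhere.

Let $\psi$ rise linearly from $0$ to $1$ on $[0,s]$, fall linearly to $0$ on $[s,s+r]$, and vanish afterwards. The vector field $\psi(\rho)\nabla\rho$ is Lipschitz, and Gaussian integration by parts gives
$$\frac{\gamma\{0<\rho<s\}}s-\frac1r\le\mathbb E\big[\psi(\rho)\langle G,\nabla\rho\rangle\big]\le\mathbb E\big[\psi(\rho)\langle\Pi(G),\nabla\rho\rangle\big].$$
The second inequality holds because $G-\Pi(G)\in M^\circ$.

Put $\Psi(t)=\int_0^t\psi\le(r+s)/2$. A second integration by parts turns the right side into $\mathbb E[\Psi(\rho)\zeta]$, where $\zeta=\langle G,\Pi(G)\rangle-\operatorname{div}\Pi(G)$. The Jacobian $\Pi'$ is almost everywhere an orthogonal projection, and $\mathbb E\operatorname{tr}\Pi'=\mathbb E\langle G,\Pi(G)\rangle=m$. The standard identity for the second moment of a Gaussian divergence gives
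$$\mathbb E\zeta^2=\mathbb E|\Pi(G)|^2+\mathbb E\operatorname{tr}\big((\Pi')^2\big)=2m.$$
Letting $s\to0$, we get $\operatorname{GSA}(D)\le1/r+r\sqrt{m/2}$. Take $r=m^{-1/4}$. □

**Lemma 4.** *Let $D\subseteq\mathbb R^n$, $n\le d+1$, be an intersection of closed halfspaces whose outer normals have nonincreasing coordinates. Let $G,G'$ be standard Gaussian vectors with correlation $1-\delta\in[0,1]$. Then, for all $r>0$,*
$$\Pr[1_D(G)\ne1_D(G')]\le C\sqrt\delta\,L^{1/4}\qquad\text{and}\qquad\gamma(D\setminus D_{-r})\le CrL^{1/4}.$$

*Proof.* By Theorem 3, $D$ and all its inner parallel sets have surface area at most $CL^{1/4}$. Ledoux's inequality [16] bounds the first probability by $C\sqrt\delta\operatorname{GSA}(D)$. The second bound follows from the coarea formula $\gamma(D\setminus D_{-r})=\int_0^r\operatorname{GSA}(D_{-t})\,dt$. □

### A.2 Ordered sets and quantiles

Let $x^*$ be the nonincreasing rearrangement of $(|x_i|)$. Let $\mathcal W$ be the set of unit vectors with $w_1\ge\dots\ge w_d\ge0$. An *ordered set* is a set of the form
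$$B_h=\{y\in\mathbb R^d:\langle w,y\rangle\le h(w)\text{ for all }w\in\mathcal W\},$$
for any real function $h$ on $\mathcal W$.

Suppose $K$ is a ball of a symmetric norm, with support function $h$. By the rearrangement inequality, $x\in K$ if and only if $x^*\in B_h$. The outer ($t>0$) and inner ($t<0$) parallel sets $K_t$ correspond in the same way to $B_{h+t}$.

Write $y\preceq y'$ if every prefix sum of $y$ is at most that of $y'$. Each $w\in\mathcal W$ is a nonnegative combination of indicators of prefixes. Hence ordered sets are closed downwards under $\preceq$. For the same reason, the triangle inequality gives
$$\Big(\sum_{j\le m}w_j^2\Big)^{1/2}\le\sum_{j\le m}\frac{w_j}{\sqrt j}\qquad(w\in\mathcal W,\ m\le d).\tag{1}$$

Define $q:(0,1]\to[0,\infty)$ by $\Pr[X_1>q(u)]=u$, and put $\lambda(u)=-uq'(u)$. Then $Y=X^*$ satisfies $Y_j=q(U_j)$, where $U_1<\dots<U_d$ are uniform order statistics.

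A log-concave density has a nondecreasing hazard rate, so $\lambda$ is nondecreasing. The density is nonincreasing, so $\lambda(u)/u$ is nonincreasing. Both properties persist if we set $q(u)=-\lambda(1)\log u$ for $u>1$. Thus $\log\lambda(e^s)$ is nondecreasing and 1-Lipschitz in $s$, which gives
$$q(ue^s)=q(u)-\lambda(u)\big(s+O(s^2)\big)\qquad(|s|\le1),\tag{2}$$
$$\tfrac1e\lambda(u)\min(|s|,1)\le|q(ue^s)-q(u)|\le|s|\max\{\lambda(u),\lambda(ue^s)\}.\tag{3}$$
For the absolute value of a standard Gaussian, $\lambda(u)\asymp1/\sqrt{\log(e/u)}$ on $(0,1]$.

### A.3 Small perturbations rarely matter

Let $\operatorname{Box}(\eta,m)$ be the random set of all $y$ such that $|y_j-Y_j|\le\eta\lambda(U_j)/\sqrt j$ for $j\le m$, and $y_j=Y_j$ for $j>m$.

**Lemma 5.** *Let $m\le d$ and $\Lambda\le L^2$ be positive integers, and let $0<\eta\Lambda^2\le1/L$. There are random vectors $Y^-\le Y\le Y^+$ with the following properties.*

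*(i) The $\chi^2$-divergence of the law of $Y^\pm$ from that of $Y$ is at most $C\eta^2\Lambda^4\log(2\Lambda m)$.*

*(ii) With probability at least $1-Ce^{-c\Lambda}$, every $y\in\operatorname{Box}(\eta,m)$ satisfies $Y^-\preceq y\preceq Y^+$.*

*Proof.* Use Rényi's representation $-\log U_j=\sum_{i=j}^d\xi_i/i$, with independent standard exponentials $\xi_i$. Put $J=\min(d,2\Lambda m)$ and $\theta=C_0\eta\Lambda^2$, where $C_0$ is a large constant. Define $U^\pm$ by replacing $\xi_i$ with $(1\pm\theta/\sqrt i)\xi_i$ for $i\le J$, and let $Y_j^\pm=q(U_j^\pm)$.

The likelihood ratio has second moment $\prod_{i\le J}(1-\theta^2/i)^{-1}$. Since $\theta^2L=o(1)$, this proves (i).

By Chernoff bounds, with probability $1-Ce^{-c\Lambda}$ we have
$$\sum_{i=j}^{2\Lambda j}\xi_i\ge\frac{\Lambda j}2\quad\text{for all }j\le\frac d{2\Lambda},\qquad\text{and}\qquad U_{\lceil d/(4\Lambda)\rceil}\ge\frac1{8\Lambda}.$$
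On this event, every $j\le\min(m,d/(2\Lambda))$ satisfies
$$|\log(U_j^\pm/U_j)|=\theta\sum_{i=j}^J\xi_ii^{-3/2}\ge\frac{\theta}{6\sqrt{\Lambda j}}.$$
By (3), $|Y_j^\pm-Y_j|\ge c\theta\lambda(U_j)/\sqrt{\Lambda j}$. This is at least twice the deviation allowed in the box. If $m\le d/(2\Lambda)$, then (ii) holds coordinatewise.

Otherwise, consider the indices $d/(4\Lambda)\le j\le d/(2\Lambda)$, for which $\lambda(U_j)\ge\lambda(1)/(8\Lambda)$. They leave a total surplus of at least $c\theta\lambda(1)\sqrt d/\Lambda^2$ in the prefix sums. All later coordinates together cost at most $\sum_j\eta\lambda(1)/\sqrt j\le2\eta\lambda(1)\sqrt d$. The surplus covers this cost when $C_0$ is large. □

Take $\Lambda=\lceil C\log L\rceil$ and let $B$ be an ordered set. If the event in (ii) holds and the box meets both $B$ and its complement, then $Y^-\in B$ and $Y^+\notin B$. The latter event has probability $\Pr[Y^-\in B]-\Pr[Y^+\in B]$. Total variation is at most $\sqrt{\chi^2}$, so for $\eta\le L^{-2}$,
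$$\Pr[\operatorname{Box}(\eta,m)\text{ meets both }B\text{ and }B^c]\le C\eta(\log L)^2\sqrt{\log(mL)}+L^{-7}.\tag{4}$$

### A.4 Gaussian approximation

Let $V_1<V_2<\cdots$ be the points of a unit-rate Poisson process with counting function $N$. The Komlós–Major–Tusnády theorem [17] couples it with a Brownian motion $W$ so that $\sup_{t\le3d}|N(t)-t-W(t)|\le CL$ with probability $1-O(1/d)$. With the same probability, $|W(s)-W(t)|\le C\sqrt{(|s-t|+1)L}$ for all $s,t\le3d$. Substituting $t=V_j$ gives
$$V_j=j-W(j)+O(j^{1/4}L),\qquad|W(j)|\le C\sqrt{jL}\qquad(j\le d+1).\tag{5}$$

A *$\delta$-resampling* of the process deletes each point with probability $\delta$ and adds an independent process of rate $\delta$. Apply the coupling separately to the common points and to the two sets of private points. Then (5) holds for both processes, with Brownian motions of correlation $1-\delta$.

Now represent $U_j=V_j/V_{d+1}$. Put $T=\lceil L^{32}\rceil$, and call the points in $[0,T]$ the *head*. Their number $n_0$ lies in $[T/2,2T]$ with probability $1-O(1/d)$. We condition on a head of this kind, and we absorb the exceptional probability into the error terms.

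Let $W$ be the Brownian motion coupled to the process restarted at $T$. It is independent of the head. Define
$$i(j)=\max(j-n_0,0),\qquad v_j=\begin{cases}V_j,&j\le n_0,\\ T+i(j),&j>n_0,\end{cases}\qquad u_j=\frac{v_j}{v_{d+1}},$$
$$\widetilde Y_j=q(u_j)+\lambda(u_j)\left(\frac{W(i(j))}{v_j}-\frac{W(i(d+1))}{v_{d+1}}\right).$$
Let $G\in\mathbb R^n$, with $n=i(d+1)$, be the vector of unit increments of $W$. For $w\in\mathcal W$ we can write $\langle w,\widetilde Y\rangle=a^w+\langle b^w,G\rangle$, with coefficients determined by the head. They satisfy
$$b_i^w-b_{i+1}^w=\frac{w_j\lambda(u_j)}{v_j}\ge0\qquad(j=n_0+i,\ 1\le i<n).\tag{6}$$
Hence Lemma 4 applies to $\{G:\widetilde Y\in B\}$ for every ordered set $B$.

**Lemma 6.** *For every ordered set $B$, $\Pr[1_B(Y)\ne1_B(\widetilde Y)]\le L^{-6}$.*

*Proof.* For $j\le n_0$ we have $V_j=v_j$. For $j>n_0$ we have $v_j\asymp j$, and (5) gives
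$$\log(V_j/v_j)=-W(i(j))/v_j+O(Lj^{-3/4}).$$
Apply (2) with $s=\log(U_j/u_j)$, for which $s^2=O(L/\max(j,T))$. We obtain
$$|Y_j-\widetilde Y_j|\le C\lambda(U_j)L\max(j,T)^{-3/4}\le CL^{-7}\lambda(U_j)/\sqrt j.$$
So $\widetilde Y\in\operatorname{Box}(CL^{-7},d)$ with probability $1-O(1/d)$, and (4) applies. □

## B Proof of Theorem 1(a)

**Proposition 7.** *Let $f(x)=1_B(x^*)$ for an ordered set $B$. Let $S$ contain each index independently with probability $1-\delta$, where $0<\delta\le1$. Then*
$$\mathbb E\operatorname{Var}(f(X)\mid S,X_S)\le C\big(\sqrt\delta\,L^{1/4}+L^{-6}\big).$$

*Proof.* Generate $X$ from a Poisson process $\mathcal P$ by randomly permuting the values $q(V_j/V_{d+1})$, $j\le d$. Write $f(X)=\phi(\mathcal P)$. Let $\mathcal P'$ be a $\delta$-resampling of $\mathcal P$, and let $S$ index the grades whose points are kept.

The vector $X$ is independent of $V_{d+1},V_{d+2},\dots$. So $\mathcal P'$ is a function of $(S,X_S)$ and of randomness independent of $(S,X)$. Conditional expectation minimizes squared error, and therefore
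$$\mathbb E\operatorname{Var}(f(X)\mid S,X_S)\le\Pr[\phi(\mathcal P)\ne\phi(\mathcal P')].$$
Let $\mathcal P''$ agree with $\mathcal P$ on $[0,T]$ and with $\mathcal P'$ afterwards. We compare it with each of them.

*Resampling after the head.* The processes $\mathcal P$ and $\mathcal P''$ have the same head. Their vectors $\widetilde Y$ are the same affine function of Gaussian vectors with correlation $1-\delta$. Lemmas 4 and 6 give
$$\Pr[\phi(\mathcal P)\ne\phi(\mathcal P'')]\le C\sqrt\delta\,L^{1/4}+CL^{-6}.$$

*Resampling the head.* Define $\phi_0$ like $\phi$, but with the denominator $V_{d+1}$ replaced by the $(d+1)$-st point after $T$. With probability $1-O(1/d)$, this changes the denominator by a factor $1+O(T/d)$. By (2) and (4), $\phi_0$ and $\phi$ differ with probability at most $L^{-6}$.

Fix the points after $T$, which are common to $\mathcal P'$ and $\mathcal P''$. Increasing the counting function of the head pointwise decreases every $V_j$. Hence $1-\phi_0$ is a nondecreasing function of that counting function.

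Write the two heads as $Q_0+Q_1$ and $Q_0+Q_2$, where the $Q_i$ are independent Poisson processes on $[0,T]$ of rates $1-\delta$, $\delta$ and $\delta$. Put $a=\log T$ and $t_0=a/\delta$. Let $R$ be a further independent Poisson process on $[0,T]$ with intensity $C_1\sqrt{\delta a/\max(t,t_0)}$, where $C_1$ is a large constant. Set
$$Q^+=Q_0+Q_1+Q_2|_{[0,t_0]}+R.$$
The counting function of $Q^+$ dominates that of $Q_0+Q_1$ everywhere, and that of $Q_0+Q_2$ on $[0,t_0]$.

Now let $t=2^it_0\le T$, so that $\delta t\ge a$. By Bernstein's maximal inequality, except with probability $e^{-a}$, the count of $Q_2$ exceeds that of $Q_1$ by at most $C\sqrt{\delta ta}$ up to time $2t$. Except with probability $e^{-a}$, the process $R$ has at least $\frac12C_1\sqrt{\delta ta}$ points in $[0,t]$. A union bound over $i$ shows that $Q^+$ dominates both heads, except with probability $O(a/T)$.

The intensity of $Q^+$ is $1+g$, where $\int_0^Tg^2\le C\delta a^2$. By the Hellinger formula for Poisson processes, its law is within $C\sqrt\delta\,a$ of the unit-rate law in total variation. Monotonicity now gives
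$$\begin{aligned}\Pr[\phi_0(Q_0+Q_1)=1,\ \phi_0(Q_0+Q_2)=0]&\le\mathbb E\phi_0(Q_0+Q_1)-\mathbb E\phi_0(Q^+)+O(a/T)\\&\le C\sqrt\delta\,a+O(a/T).\end{aligned}$$
The opposite disagreement has the same probability. Since $a=O(\log L)=O(L^{1/4})$, the proposition follows. □

Let $f$ now be the indicator of success. Proposition 7 applies to $1-f$, and hence to $f$. Write $f=\sum_jf_j$ for its Efron–Stein decomposition by order [18, Chapter 8]. Least squares of order $k$ is $p=\sum_{j\le k}f_j$. For $\delta=1/k$,
$$\mathbb E\operatorname{Var}(f\mid S,X_S)=\sum_j\big(1-(1-\delta)^j\big)\mathbb Ef_j^2\ge(1-1/e)\,\mathbb E(f-p)^2.$$

Let $I$ be the indicator of admission by $p$. Then $\mathbb EI=\mathbb Ef=1/2$ and $\mathbb E[pI]\ge\mathbb E[pf]$, so $\mathbb E(I-p)^2\le\mathbb E(f-p)^2$. The recall equals $\Pr[I=f]$, and
$$\Pr[I\ne f]\le4\,\mathbb E(f-p)^2\le C\big(L^{1/4}/\sqrt k+L^{-6}\big).\qquad\square$$

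## C Proof of Theorem 1(b)

### C.1 A random symmetric norm

Let $n=n(d)\to\infty$ be an integer with $n\le\sqrt L$, and put $b=\lfloor L/(10n)\rfloor$. Among the powers of two in $[d^{1/6},d^{1/3}]$, choose blocks $I_1,\dots,I_n$ of $b$ consecutive powers, leaving $b$ unused powers between successive blocks.

For such a power $m$, put $\operatorname{Top}_m(x)=\sum_{j\le m}x_j^*$ and $\mu_m=\sum_{j\le m}q(j/d)$. Define $\sigma_m>0$ and a standard Gaussian $Z_m$ by
$$\sigma_mZ_m=\sum_{j\le m}\frac{\lambda(j/d)}jW(j).$$
The coefficient of the $i$-th increment of $W$ in this sum is $\sum_{j=i}^m\lambda(j/d)/j$. It is at most $\lambda(m/d)(1+\log(m/i))$ for $i\le m$, and at least $\lambda(m/d)/2$ for $i\le m/2$. Consequently,
$$\sigma_m\asymp\lambda(m/d)\sqrt m,\qquad0\le\mathbb EZ_mZ_{m'}\le C(m/m')^{1/3}\quad(m\le m').\tag{7}$$

Let $X'$ be obtained from $X$ by resampling each grade with probability $\delta$. Restrict the points $d\,q^{-1}(X_i)$ and $d\,q^{-1}(X_i')$ to $[0,2d^{1/3}]$. By Poisson approximation of the binomial, this pair of configurations is within $O(d^{-1/3})$, in total variation, of a Poisson process and its $\delta$-resampling. So we may couple them so that $\operatorname{Top}_m(X)=\sum_{j\le m}q(V_j/d)$ for all our $m$, except with probability $O(d^{-1/3})$, and likewise for $X'$.

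For $j\ge L^2$, (2) and (5) give
$$q(V_j/d)=q(j/d)+\lambda(j/d)W(j)/j+O\big(\lambda(m/d)Lj^{-3/4}\big).$$
For $j<L^2$, the same expansion holds with error $O(\lambda(m/d)L)$, by (3) and (5), provided that $V_1\ge1/d$. Summing over $j$, with probability $1-O(d^{-c})$ we have
$$\frac{\operatorname{Top}_m(X)-\mu_m}{\sigma_m}=Z_m+O(d^{-c})\quad\text{for all our }m.\tag{8}$$
The same holds for $X'$, with a Brownian motion that has correlation $1-\delta$ with $W$.

For a tuple $\alpha=(m_1,\dots,m_n)\in I_1\times\dots\times I_n$, let $\omega_\alpha^2=\operatorname{Var}(\sum_lZ_{m_l})$. Correlations between different blocks are at most $C2^{-b/3}=o(n^{-2})$, so $n\le\omega_\alpha^2\le2n$. Define
$$H_\alpha(x)=\frac1{\omega_\alpha}\sum_{l=1}^n\frac{\operatorname{Top}_{m_l}(x)-\mu_{m_l}}{\sigma_{m_l}}=\langle w_\alpha,x^*\rangle-a_\alpha.$$
Here $a_\alpha>0$, and $w_\alpha$ is nonzero, nonnegative and nonincreasing.

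For $0\le t\le\sqrt n$, let $\beta_t$ be the probability that a standard Gaussian exceeds $t$. Then $e^{-2n}\le\beta_t\le e^{-t^2/2}$. Let $\pi_t(x)$ be the fraction of tuples with $H_\alpha(x)>t$.

**Lemma 8.** *For $0\le t\le\sqrt n$,*
$$\mathbb E\pi_t(X)=(1+o(1))\beta_t,\qquad\operatorname{Var}(\pi_t(X)/\beta_t)\le Cn^2/L+o(1).$$
*If $\delta\ge1/4$, then $\Pr[H_\alpha(X)>t,\ H_\alpha(X')>t]\le2\beta_t^{8/7}$ for every $\alpha$.*

*Proof.* By (8), replacing the variables $H_\alpha$ by their standard Gaussian counterparts changes any one- or two-variable tail probability by $O(d^{-c})=o(e^{-4n})$. This gives the mean.

By Gaussian hypercontractivity [18, Chapter 11], two standard Gaussians with correlation $\rho\ge0$ both exceed $t$ with probability at most $\beta_t^{2/(1+\rho)}$. The case $\rho\le3/4$ gives the last claim.

For the variance, note that $\beta_t^{2/(1+\rho)}\le\beta_t^2e^{4n\rho}$. For two tuples $(m_l)$ and $(m_l')$, we have $n\rho\le\sum_l\rho_l+o(1)$, where $\rho_l=\mathbb EZ_{m_l}Z_{m_l'}\in[0,1]$. If the tuples are independent and uniform, the $\rho_l$ are independent, and each has mean at most $C/b$ by (7). Hence the average of $e^{4n\rho}$ is at most $(1+C/b)^n(1+o(1))\le1+Cn^2/L+o(1)$. □

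Let $\mathcal F$ be a Poisson random family of tuples, with uniform intensity of total mass $\nu=(\log2)/\beta_{\sqrt n}$. Put
$$K(t)=\{x:H_\alpha(x)\le t\text{ for all }\alpha\in\mathcal F\}.$$
If $\mathcal F\ne\emptyset$, this is the unit ball of the symmetric norm $\max_{\alpha\in\mathcal F}\langle w_\alpha,x^*\rangle/(a_\alpha+t)$. For every fixed $x$,
$$\Pr_{\mathcal F}[x\in K(t)]=e^{-\nu\pi_t(x)}.\tag{9}$$

### C.2 No score of low order succeeds

Given $k=o(\sqrt L)$, choose $n\to\infty$ with $k=o(n)$ and $n=o(\sqrt L)$. Put $t=\sqrt n$ and $K=K(t)$. By Lemma 8, $\nu\pi_t(X)\to\log2$ in probability.

*A pool of related applicants.* By the Gilbert–Varshamov bound, there is a set $\mathcal C\subseteq\{0,1\}^n$ of $M=\lfloor e^{n/50}\rfloor$ words with pairwise Hamming distances at least $n/4$. Draw two independent applicants, numbered $0$ and $1$, and give each subject an independent uniform color in $[n]$. For $z\in\{0,1\}^n$, let $X^z$ take its grades of color $l$ from applicant $z_l$.

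Each $X^z$ has the law of $X$. For distinct $z,z'\in\mathcal C$, the vector $X^{z'}$ is a resampling of $X^z$ with $\delta\ge1/4$.

*Scores produce few patterns.* If $p$ has order $k$, then $z\mapsto p(X^z)$ is a multilinear polynomial of degree at most $k$. These polynomials form a space of dimension $\sum_{i\le k}\binom ni=e^{o(n)}$, which bounds the VC dimension of their positivity sets. By Sauer's lemma, all patterns $(1[p(X^z)>\theta])_{z\in\mathcal C}$ lie in a fixed family of size $(M+1)^{e^{o(n)}}=e^{o(M)}$.

*The labels are nearly independent.* Let $E_z$ be the set of tuples with $H_\alpha(X^z)>t$. Then $X^z\notin K$ exactly when $\mathcal F$ meets $E_z$. By Lemma 8, the tuples that lie in two or more of the sets $E_z$, $z\in\mathcal C$, have expected total intensity at most
$$2M^2\nu\beta_t^{8/7}\le2e^{n/25-n/14}=o(1).$$
Delete these tuples. With probability $1-o(1)$, no label $1[X^z\notin K]$ changes.

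Given the pool, the labels after deletion are independent Bernoulli variables, since they depend on disjoint parts of a Poisson process. By (9), the average distance of their parameters from $1/2$ tends to zero in probability. By Hoeffding's inequality, the fraction of these labels that agree with a fixed pattern exceeds its mean by $\varepsilon$ with probability at most $e^{-2\varepsilon^2M}$. A union bound over the $e^{o(M)}$ patterns shows that the best agreement with the true labels has expectation at most $1/2+o(1)$.

*Conclusion.* For fixed $\mathcal F$, $p$ and $\theta$, the expected agreement on the pool equals the agreement on a random applicant. Therefore
$$\mathbb E_{\mathcal F}\ \sup_{p,\theta}\ \Pr\big[1[p(X)>\theta]=1[X\notin K]\big]\le\tfrac12+o(1).$$
Fix a family $\mathcal F$ for which the supremum is at most $1/2+o(1)$. Constant scores show that $\Pr[X\in K]=1/2+o(1)$, so in particular $\mathcal F\ne\emptyset$.

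For the norm with unit ball $K$, the set of successful applicants and the complement of $K$ are nested. They therefore differ in measure $o(1)$. Admission with random tie-breaking is a mixture of the rules $p>\theta$ and $p\ge\theta$, and the second rule is a limit of rules of the first kind. Thus admission agrees with success with probability at most $1/2+o(1)$. This probability is the recall. □

## D Proof of Theorem 2

Here the grades are absolute values of standard Gaussians. With probability at least $1-d^{-4}$ we have $U_1\ge d^{-5}$, and then
$$\lambda(U_j)\ge c/\sqrt L\quad\text{for all }j.\tag{10}$$

### D.1 The upper bound

**Lemma 9.** *For every $h$ and for $r=L^{-6}$, we have $\Pr[Y\in B_{h+r}\setminus B_h]\le CrL^{3/4}$.*

*Proof.* Put $m=6T$. Write $w^>=(w_j)_{j>m}$ and $h'(w)=h(w)+r|w^>|$.

Suppose that $Y\in B_{h+r}$. By (1), subtracting $r/\sqrt j$ from $Y_j$ for every $j\le m$ gives a point of $B_{h'}$. Under (10), this point lies in $\operatorname{Box}(Cr\sqrt L,m)$. So (4) gives
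$$\Pr[Y\in B_{h+r}\setminus B_{h'}]\le Cr\sqrt L(\log L)^{5/2}+2L^{-7}\le CrL^{3/4}.$$

It remains to bound $\Pr[Y\in B_{h'}\setminus B_h]$. By Lemma 6, we may replace $Y$ with $\widetilde Y$ at a cost of $O(L^{-6})$. Condition on the head. For $j>n_0$ we have $v_j\le2j$ and $\lambda(u_j)\ge c/\sqrt L$. For $n_0\le i\le n/2$, summing (6) therefore gives
$$b_i^w-b_{2i}^w\ge c\,w_{n_0+2i-1}/\sqrt L.$$
Square these inequalities and sum over $i$. The left sides sum to at most $4|b^w|^2$. The indices on the right run through every second integer from $3n_0-1$ up to $d$. Since $w$ is nonincreasing and $3n_0\le m$, we get
$$|w^>|\le C\sqrt L\,|b^w|.$$
Thus $\{G:\widetilde Y\in B_h\}$ contains the inner parallel set of $\{G:\widetilde Y\in B_{h'}\}$ at distance $Cr\sqrt L$. By Lemma 4, their measures differ by at most $CrL^{3/4}$. □

Let $K$ be the unit ball of a symmetric norm, with support function $h$. Put $F(t)=\gamma(K_t)=\Pr[Y\in B_{h+t}]$. The set $\{(x,t):x\in K_t\}$ is convex, so $F$ is log-concave by Prékopa's theorem. Hence, for every $r>0$,
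$$\operatorname{GSA}(K)=F'(0+)\le\frac{F(0)}r\log\frac{F(0)}{F(-r)}.\tag{11}$$

*Case 1: $F(0)\ge L^{-5}$.* Take $r=L^{-6}$. Lemma 9, applied to $h-r$, gives $F(0)-F(-r)\le CrL^{3/4}\le F(0)/2$. By (11),
$$\operatorname{GSA}(K)\le2\big(F(0)-F(-r)\big)/r\le CL^{3/4}.$$

*Case 2: $d^{-3}\le F(0)<L^{-5}$.* Take $r=L^{-4}$. Apply Lemma 5 with $m=d$, $\eta=Cr\sqrt L$ and $\Lambda=\lceil CL\rceil$, so that (ii) fails with probability at most $d^{-4}$.

If $Y\in B_h$, then $(Y_j-r/\sqrt j)_j\in B_{h-r}$ by (1). Under (10), this point lies in the box. Hence
$$\Pr[Y^-\in B_{h-r}]\ge F(0)-2d^{-4}\ge F(0)/2.$$
The $\chi^2$-divergence in Lemma 5(i) is at most $1$, so Cauchy–Schwarz gives $F(-r)\ge F(0)^2/8$. By (11),
$$\operatorname{GSA}(K)\le L^4F(0)\log(8/F(0))\le1.$$

*Case 3: $F(0)<d^{-3}$.* Let $R$ be the inradius of $K$. For $t>0$ we have $K_t\subseteq(1+t/R)K$, so $F(t)\le(1+t/R)^dF(0)$. Thus $\operatorname{GSA}(K)\le dF(0)/R$.

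Some $w\in\mathcal W$ has $h(w)=R$, and $w_1\ge1/\sqrt d$. Hence $K\subseteq[-R\sqrt d,R\sqrt d]^d$ and $F(0)\le(R\sqrt d)^d$. It follows that
$$\operatorname{GSA}(K)\le d^{3/2}F(0)^{1-1/d}\le1.$$

### D.2 The lower bound

Use the construction of Appendix C.1 with $n=\lfloor c_0\sqrt L\rfloor$, where $c_0$ is small enough that the variance in Lemma 8 is at most $1/100$. Put $t_0=\sqrt n$ and $t_1=\sqrt n-2/\sqrt n$.

By (9) and Jensen's inequality, $\mathbb E\gamma(K(t_0))\ge1/2-o(1)$. On the other hand, $\nu\beta_{t_1}\to e^2\log2>5$. By Chebyshev's inequality, $\nu\pi_{t_1}(X)\ge5/2$ except with probability at most $1/20$. So
$$\mathbb E\gamma(K(t_1))\le e^{-5/2}+1/20<1/7.$$
Fix a family $\mathcal F$ with $\gamma(K(t_0))-\gamma(K(t_1))\ge1/4$. It is nonempty. Let $K=K(t_0)$.

For all our scales $m$, (7) gives $\sigma_m^2\asymp m/L$. The vector $w_\alpha$ is a sum of nonnegative vectors, so
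$$|w_\alpha|^2\ge\omega_\alpha^{-2}\sum_{l=1}^n\frac{m_l}{\sigma_{m_l}^2}\ge cL.$$
If $x\in K_{-r}$ and $\alpha\in\mathcal F$, then the sorted vector $x^*+rw_\alpha/|w_\alpha|$ lies in $K$. Hence $H_\alpha(x)\le t_0-r|w_\alpha|$. For $r=C/\sqrt{nL}$, this gives $K_{-r}\subseteq K(t_1)$. By the coarea formula,
$$\int_0^r\operatorname{GSA}(K_{-s})\,ds\ge\frac14.$$
So some $K_{-s}$ with nonempty interior has surface area at least $1/(4r)\ge cL^{3/4}$. This set is compact, convex, and invariant under permutations and sign changes. It is therefore the unit ball of a symmetric norm. □
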